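# When Are Summary Statistics Sufficient for Screening Sparse Signals? A Sharp Threshold for Regression with Correlated Variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Large association studies are often analysed through one z-score per variable and a population correlation matrix. We determine how large the sample can be before this reduction loses information about individual variables. The model is a regression with $p$ correlated Gaussian predictors, a general non-degenerate link, about $k=p^{1-\beta}$ randomly placed signals with finitely many effect sizes, and $n\asymp k\log p$ observations. All model parameters are known. The correlation matrix has absolute row sums $p^{o(1)}$, and either the effects have mean zero or its eigenvalues are at least $p^{-o(1)}$.

Below an explicit sample size, which does not depend on the correlations, all $p$ posterior inclusion probabilities can be computed from the marginal z-scores with relative error $p^{-c}$. Above it, the same holds with adjusted z-scores, provided that pairwise correlations stay away from $\pm1$ and $n/(k\log p)$ avoids finitely many limits. Under this proviso the threshold is sharp: just above it, marginal z-scores lose a power of $p$ in screening. In both ranges, regression has asymptotically the same attainable coordinatewise error rates as a correlated normal mixture. This yields its screening and classification boundaries.

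**Keywords:** cavity method; data screening; fine-mapping; local false discovery rate; phase transition; summary statistics

## 1. Introduction

The first task in many large studies is to discard most of the candidate variables while keeping nearly all of the relevant ones. Cai and Sun (2017) solved this problem when each candidate has its own independent measurement. They showed that the local false discovery rate (Lfdr) gives the best ranking, and they derived screening, discovery and classification boundaries in a normal mixture model.

Genome-wide association studies, one of their motivating examples, have a different structure. A single response depends on many correlated variables at once. The Lfdr of one variable is therefore a function of the whole design matrix, and involves a sum over exponentially many models. In practice the data are often replaced by the vector $Z$ of marginal z-scores, which is treated as if

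$$Z\mid A\sim N(\mu\Sigma A,\Sigma).\tag{1.1}$$

Here $A$ is the vector of effects, $\mu$ is a scale factor and $\Sigma$ is the population correlation matrix. Inclusion probabilities are then computed one neighbourhood at a time (Benner et al., 2016; Zhu and Stephens, 2017). In a linear model, $X^\top Y$, $|Y|$ and the *sample* Gram matrix are exactly sufficient. Model (1.1) discards the Gram matrix, whose many small entries can be informative in aggregate. This raises two questions:

(i) When do the complete data say more about a variable than the summary statistics do?

(ii) What are the limits of screening when any function of the complete data may be used?

Fan and Lv (2008) gave sufficient conditions for marginal screening to retain the signals. Phase diagrams for variable selection were obtained by Genovese et al. (2012), Ji and Jin (2012) and Jin et al. (2014). In their settings the Gram matrix is approximately sparse, or $n$ exceeds $k$ by a power of $p$, so chance correlations with the other signals are negligible. When $n\asymp k\log p$ and the signals explain a fixed share of the variance, these correlations contribute as much as the noise does.

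For independent predictors, Scarlett and Cevher (2017) bounded the sample size needed for support recovery. Reeves et al. (2019) proved an all-or-nothing transition in the linear model, for $k\le p^{1/2-c}$ and a large signal-to-noise ratio. Luneau et al. (2020) found the limiting mutual information and mean squared error for general links when $\beta<1/9$. The variational problem (2.2) below is theirs, and its first critical value extends the threshold of Reeves et al. Such results describe averages over the signals. They do not determine an Lfdr, which must be known on events of polynomially small probability.

Reductions of regression to a Gaussian observation of each coefficient go back to Guo and Verdú (2005). Ahn et al. (2022) use such a reduction heuristically for multiple testing, and Sáenz and Sur (2026) characterize posterior marginals by leave-one-out arguments. These three papers take $n$ proportional to $p$.

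This article addresses both questions for correlated Gaussian designs and every $\beta\in(0,1)$, under conditions (C1)–(C3) of Section 2.1. Theorem 1 approximates all the posterior probabilities simultaneously, with polynomially small relative error. Below a threshold the approximation uses only marginal z-scores and can be computed in nearly linear time. Theorem 2 shows that regression and model (1.1), with an explicit $\mu$, have asymptotically the same attainable coordinatewise error rates. Theorems 3 and 4 give the screening and classification boundaries and show that the threshold cannot be raised.

The main technical step is to show that the residual vectors of two posterior draws have a nearly deterministic inner product, outside an event of probability $\exp(-p^c)$. We use the planting argument of Achlioptas and Coja-Oghlan (2008), the cavity method (Talagrand, 2011) and the cluster exchange of van den Berg (1993). The idea that rare signals form small clusters in a graph of strong correlations comes from Ji and Jin (2012) and Jin et al. (2014).

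Section 2 gives the framework and the reduction. Section 3 studies phase transitions and sample sizes, and Section 4 discusses limitations. The theorems are proved in Section 5 and the lemmas in Section 6.

## 2. Summary Statistics: Theoretical Framework and Optimal Procedures

### 2.1. Problem formulation

Fix $\beta\in(0,1)$, and let $\epsilon=p^{-\beta}$ and $k=p\epsilon$. Let $\nu$ be a probability distribution with finite support $\mathcal A\subset\mathbb R\setminus\{0\}$ and $h^2=\sum_a\nu_aa^2<1$. Put $\sigma^2=1-h^2$. The effects $A_1,\dots,A_p$ are independent with law $(1-\epsilon)\delta_0+\epsilon\nu$. We write $\pi$ for this prior and $S$ for the support of $A$.

The $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, and

$$L=k^{-1/2}XA+e,\qquad e\sim N(0,\sigma^2I_n),\qquad Y_i\mid L\sim F(\cdot\mid L_i).\tag{2.1}$$

Here $A$, $X$ and $e$ are independent, and the $Y_i$ are drawn independently from a fixed Markov kernel $F$ on $\mathbb R$. We observe $(X,Y)$. Linear, probit, ordinal probit and Tobit regression are special cases. We treat $\Sigma,\epsilon,\nu,F$ as known, and let $p\to\infty$ with
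$$n/(k\log p)\to\lambda\in(0,\infty).$$

The link enters through two functions. Take a scalar pair $(L,Y)$ with $L\sim N(0,1)$ and $Y\sim F(\cdot\mid L)$, and put $g(y)=E(L\mid Y=y)$. For $0\le q<1$, write $L$ as the sum of $G\sim N(0,q)$ and an independent $N(0,1-q)$ variable. Define the mutual information and the Fisher information

$$\psi(q)=I(G;Y),\qquad J(q)=\frac{E\left[\{E(L-G\mid G,Y)\}^2\right]}{(1-q)^2}.$$

In the linear model, $g(y)=y$, $\psi(q)=-\frac12\log(1-q)$ and $J(q)=1/(1-q)$. For $\mathcal B\subset\mathcal A$, let $q_{\mathcal B}=\sum_{a\in\mathcal B}\nu_aa^2$ and

$$\Psi(\mathcal B)=\lambda\psi(q_{\mathcal B})-\beta\nu(\mathcal B).\tag{2.2}$$

We call $\lambda$ *regular* if $\Psi$ has a unique maximizer $\mathcal B^*$. Put

$$q^*=q_{\mathcal B^*},\qquad \mu^2=\frac{nJ(q^*)}{k},\qquad \lambda_1=\min_{\mathcal B\ne\emptyset}\frac{\beta\nu(\mathcal B)}{\psi(q_{\mathcal B})}.\tag{2.3}$$

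Every $\lambda<\lambda_1$ is regular, with $\mathcal B^*=\emptyset$ and $q^*=0$. A regular $\lambda>\lambda_1$ has $q^*>0$. Our conditions are as follows.

**(C1)** $J(0)>0$; that is, $g(Y)$ is not almost surely zero.

**(C2)** $\Sigma$ has unit diagonal and $K=\max_i\sum_l|\Sigma_{il}|=p^{o(1)}$. Either $\nu$ has mean zero, or the smallest eigenvalue of $\Sigma$ is at least $p^{-o(1)}$.

**(C3)** $\lambda$ is regular. If $\lambda>\lambda_1$, then also $\max_{i\ne l}|\Sigma_{il}|\le\rho$ for a fixed $\rho<1$.

No block or band structure is required. For mean-zero effects and $\lambda<\lambda_1$, variables may be perfectly correlated.

**Lemma 1.** *Under (C1), $J$ is non-decreasing and locally Lipschitz on $[0,1)$, $J(q)>J(0)$ for $q>0$, and $\psi'=J/2$. All but finitely many $\lambda$ are regular.*

A rule is a possibly randomized $\boldsymbol\delta\in\{0,1\}^p$, where $\delta_j=1$ selects variable $j$. Let ETP and EFP be its expected numbers of true and false positives. Following Cai and Sun (2017), the false positive rate is $\mathrm{FPR}=\mathrm{EFP}/(\mathrm{EFP}+\mathrm{ETP})$ and the missed discovery rate is $\mathrm{MDR}=1-\mathrm{ETP}/k$.

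### 2.2. A local procedure and its optimality

Let $\tau=p^{-\eta}$, and join distinct variables $i$ and $l$ when $|\Sigma_{il}|\ge\tau$. A closed neighbourhood in this graph has at most $K/\tau$ elements. The *window* of $j$ is the set $N$ of variables within graph distance $R$ of $j$.

**Procedure 1.** For each $j$, with window $N$:

1. If $\lambda<\lambda_1$, take $s=(g(Y_1),\dots,g(Y_n))$. If $\lambda>\lambda_1$, form $X^\circ=X-E(X\mid X_N)$. Let $s$ be the posterior mean of $e/\sigma^2$ in model (2.1) with design $X^\circ$, evaluated at the observed $(X^\circ,Y)$.
2. Put $\hat s=s/|s|$, or a fixed unit vector if $s=0$. Compute the z-scores $Z_N=X_N^\top\hat s$.
3. On configurations $\alpha\in(\mathcal A\cup\{0\})^N$, define the distribution
$$\Pi(\alpha)\propto\pi(\alpha)\exp\left(\mu\,\alpha\cdot Z_N-\tfrac12\mu^2\alpha^\top\Sigma_{NN}\alpha\right).\tag{2.4}$$
Report $\Pi_j(a)=\Pi(\alpha_j=a)$.

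For $\lambda<\lambda_1$, every window uses coordinates of the same vector of *marginal z-scores*, $Z^{\rm m}=X^\top g(Y)/|g(Y)|$. For $\lambda>\lambda_1$, the scores are adjusted for the effects outside the window, much as in the leave-one-chromosome-out method of Loh et al. (2015).

**Theorem 1.** *Assume (C1)–(C3) and fix $M>0$. There is an integer $R$ such that, for every sufficiently small $\eta>0$, the following holds with some $c>0$. For all large $p$, with probability at least $1-p^{-M}$,*

$$\max_{1\le j\le p}\ \max_{a\in\mathcal A\cup\{0\}}\left|\frac{P(A_j=a\mid X,Y)}{\Pi_j(a)}-1\right|\le p^{-c}.$$

In particular, for $\lambda<\lambda_1$, the marginal z-scores and $\Sigma$ determine every Lfdr and every posterior odds ratio up to a factor $1+o(1)$.

**Remark 1.** The proof shows that (2.4) may be restricted to configurations with fewer than $R/2$ nonzero entries. For $\lambda<\lambda_1$ and any fixed $b>0$, all $p$ probabilities can therefore be computed in $O(np+p^{1+b})$ arithmetic operations once the windows are listed.

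By the *Gaussian experiment* we mean model (1.1), with $A\sim\pi$ and $\mu$ given by (2.3).

**Theorem 2.** *Assume (C1)–(C3) and fix $M>0$. There is $c>0$ with the following property. For every rule $\boldsymbol\delta$ in either the regression or the Gaussian experiment, there is a rule $\boldsymbol\delta'$ in the other such that*

$$P(\delta'_j=d,\ A_j=a)=\{1+O(p^{-c})\}\,P(\delta_j=d,\ A_j=a)+O(p^{-M}),$$

*uniformly in the rule, in $j$, in $d\in\{0,1\}$ and in $a\in\mathcal A\cup\{0\}$.*

**Remark 2.** Summing over $j$ matches the ETP, the EFP and the Hamming risk, up to a factor $1+O(p^{-c})$ and an additive $O(p^{1-M})$. No computational restriction is placed on the rules. When $\Sigma=I$ and $\nu$ is a point mass, the Gaussian experiment is the homoscedastic two-point model of Cai and Sun (2017).

## 3. Design of Association Studies: Phase Transition and Sample Size Calculation

Let $a_{\min}=\min_{a\in\mathcal A}|a|$, and define the signal strength
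$$r(q)=\tfrac12\lambda J(q)a_{\min}^2.$$

### 3.1. Phase transition in data screening

A sequence of rules *attains shrinkage level $\kappa$* if $\mathrm{MDR}\to0$ and $\mathrm{EFP}\le p^{1-\kappa}$ for all large $p$.

**Theorem 3.** *Assume (C1)–(C3) and let $0<\kappa<\beta$.*

*(i) Among rules based on $(X,Y)$, level $\kappa$ is attainable if $r(q^*)>\kappa$ and unattainable if $r(q^*)<\kappa$.*

*(ii) Among rules based on $(Z^{\rm m},Y)$, level $\kappa$ is attainable if $r(0)>\kappa$ and unattainable if $r(0)<\kappa$.*

Put $\lambda_2=2\beta/\{J(0)a_{\min}^2\}$. Lemma 1 gives
$$\lambda_1\le\frac{\beta}{\psi(h^2)}<\frac{2\beta}{J(0)h^2}\le\lambda_2.$$
For regular $\lambda\in(\lambda_1,\lambda_2)$ we have $r(0)<\min\{\beta,r(q^*)\}$. Theorem 3 therefore shows that the threshold $\lambda_1$ is sharp.

**Corollary 1.** *Assume (C1)–(C3) and $\lambda_1<\lambda<\lambda_2$. Then a non-empty interval of shrinkage levels is attainable from $(X,Y)$ but not from $(Z^{\rm m},Y)$.*

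### 3.2. Phase transition in classification

**Theorem 4.** *Assume (C1)–(C3). If $r(q^*)>\beta$, some rule has $\mathrm{FPR}\to0$ and $\mathrm{MDR}\to0$. If $r(q^*)<\beta$, no rule has both properties.*

Neither boundary depends on $\Sigma$. Suppose that all effects have magnitude $h$ and that correlations stay away from $\pm1$. Then $\lambda_1=\beta/\psi(h^2)$, and for $\lambda>\lambda_1$ we have $r(q^*)\ge\lambda\psi(h^2)>\beta$. The critical sample size for screening at level $\kappa<\beta$ is therefore

$$n_S=\min\left\{\frac{2\kappa}{h^2J(0)},\ \frac{\beta}{\psi(h^2)}\right\}k\log p.\tag{3.1}$$

The first term alone is the requirement for marginal z-scores. The second alone is the requirement for classification from the complete data.

## 4. Discussion

Below $\lambda_1$, the other signals act on a given variable as additional noise, and no procedure can remove this noise. Above $\lambda_1$, the variance $q^*$ due to the effects in $\mathcal B^*$ can be removed, and the information per observation jumps from $J(0)$ to $J(q^*)$.

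The results have several limitations.

- The design is Gaussian, the effect distribution has finite support, and the parameters are known.
- Theorem 2 concerns coordinatewise errors. It does not assert equivalence for familywise criteria or in the sense of Le Cam.
- The adjusted scores used above $\lambda_1$ require a posterior mean, for which we give no efficient algorithm.
- The exponent $c$ supplied by the proofs is small, so the theorems give no useful numerical bound at a particular $p$.

## 5. Proofs of Main Theorems

Constants $c,C>0$ may change from line to line, and inequalities hold for large $p$. An event is *negligible* if its probability is at most $\exp(-p^c)$ for some $c>0$. Put $\beta_0=\min(\beta,1-\beta)$ and $J^*=J(q^*)$. Let $\phi_b$ be the $N(0,b)$ density; at a vector it denotes the product over coordinates.

Let $v_l$ be the $l$th column of $\Sigma^{1/2}$. Write $X=W\Sigma^{1/2}$, where $W$ has independent standard normal entries, and put $\gamma=k^{-1/2}\sum_lA_lv_l$. We may take the data to be $D=(W,Y)$, since the part of $W$ not determined by $X$ is independent noise.

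Fix $h<h'<1$. For $x\in\mathbb R^p$ with $|x|\le h'$, let $P_x$ be the law of one observation with
$$w\sim N(0,I),\qquad L\mid w\sim N(w\cdot x,1-|x|^2),\qquad Y\sim F(\cdot\mid L).$$
Let $\chi_y$ be the law of $L$ given $Y=y$ when $L\sim N(0,1)$. The density of $(w,Y)$ under $P_x$ relative to $P_0$ is
$$f_x(w,y)=\int\frac{\phi_{1-|x|^2}(l-w\cdot x)}{\phi_1(l)}\,\chi_y(dl).$$
We write $f_x(D)$ for its product over the sample.

**Lemma 2.** *Let $\gamma,x,x'$ be any vectors of norm at most $h'$, and let $\xi=\log f_x-\log f_{x'}$. There are constants $c,C,t_0>0$, depending only on $F$ and $h'$, such that:*

*(i) $E_\gamma|\xi|\le C|x-x'|$, and $E_\gamma e^{t\xi}\le\exp(tE_\gamma\xi+Ct^2|x-x'|^2)$ for $0\le t\le t_0$.*

*(ii) If $x\ne0$ and $z=\gamma\cdot x/|x|$, then $E_\gamma\log f_x\le\psi(z^2)-c(z-|x|)^2$, with equality when $z=|x|$.*

Call a signal *isolated* if no other signal lies within graph distance 2 of it.

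**Lemma 3.** *Let $\tau=p^{-\eta}$ with $0<\eta<\beta_0/20$. Outside a negligible event:*

*(T1) each value $a\in\mathcal A$ occurs a number of times within $k^{2/3}$ of $k\nu_a$;*

*(T2) $\sum_{i\in S:\,|\Sigma_{il}|<\tau}|\Sigma_{il}|\le\sqrt\tau$ for every $l$;*

*(T3) at most $k\tau$ signals are not isolated.*

For a set $N$ with $|N|\le p^{\beta_0/4}$, let $V=\mathrm{span}(v_l:l\in N)$, with orthogonal projection $P_V$. Define
$$\theta=\sqrt k\,P_V\gamma=\sum_{l\in N}A_lv_l+\theta_{\rm out},\qquad\theta_{\rm out}=\sum_{l\notin N}A_lP_Vv_l.$$

**Lemma 4.** *There is $c_0>0$, independent of $N$, such that $P(|\theta|>x+1)\le2p^{-c_0x}$ for all $x\ge1$. The same holds for $\theta_{\rm out}$.*

### 5.1. Residuals of two posterior draws

Let $Q$ be the model in which $L=W(I-P_V)\gamma+e$, with everything else unchanged. This is the model with design $X^\circ$ used in Procedure 1. Put $D^\circ=(W(I-P_V),Y)$. Under $Q$, the matrix $WP_V$ is independent of $(A,e,D^\circ)$, and $A_N$ is independent of $(A_{N^c},e,D)$.

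Let $(A',L')$ be a conditionally independent copy of $(A,L)$ given $D$ under $Q$. Primes denote quantities computed from this copy.

**Proposition 1.** *Under (C1)–(C3) there is $c_1>0$, independent of $N$, such that*
$$Q\left(|e\cdot e'/n-\sigma^4J^*|>p^{-c_1}\right)\le\exp(-p^{c_1}).$$

*Proof.* In this proof $\eta$ is a small constant, fixed in Step 4 and unrelated to the choice of windows. Put $\Delta=\tau^{1/8}$. Call $A$ *typical* if (T1)–(T3) hold and $|P_V\gamma|\le\Delta$.

Let $\mathcal G_0$ be the event that $A$ and $A'$ are typical, that $|e|^2,|e'|^2\le2n$, and that $|Wx|\le C_0\sqrt n|x|$ on $V$ and on every span of at most $4k$ vectors $v_l$. There are $e^{O(n)}$ such spans. Gaussian concentration and Lemmas 3 and 4 show that $\mathcal G_0^c$ is negligible when $C_0$ is large.

We use the following elementary comparison. Let $\vartheta\le1$, $|z|\le C\sqrt n$ and $|z-z'|\le C\vartheta\sqrt n$. If $b,b'$ lie in a fixed compact subset of $(0,\infty)$ and $|b-b'|\le C\vartheta$, then
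$$\phi_b(z)\le e^{C'n\vartheta}\phi_{b'}(z').\tag{5.1}$$

**Step 1: matching the two supports.** Fix a typical $A$. By (T2) and (T3),
$$\sum_{i,l\in S,\ i\ne l}|\Sigma_{il}|\le|S|\sqrt\tau+k\tau K\le Ck\Delta^4.\tag{5.2}$$
Thus inner products of partial sums of $\gamma$ are within $O(\Delta^4)$ of their values for $\Sigma=I$.

Let $A^*$ retain the entries of $A$ that lie in $\mathcal B^*$. Let $S^*$ be its support, $\pi^*$ its prior mass function and $\gamma^*=k^{-1/2}\sum_lA_l^*v_l$. Each of $\gamma^*$ and $\gamma-\gamma^*$ is zero or has norm bounded below, and their inner product is $O(\Delta^4)$. Let $U_0$ be their span.

Let $\tilde\gamma$ be $\gamma^*$ plus the component of $\gamma-\gamma^*$ orthogonal to $\gamma^*$. Then
$$\tilde\gamma\cdot\gamma^*=|\gamma^*|^2=q^*+O(\Delta^4),\qquad|\tilde\gamma-\gamma|=O(\Delta^4),\qquad|\tilde\gamma|^2=h^2+O(\Delta^4).$$

For a typical $A'$, match an isolated signal $l$ of $A'$ to an isolated signal $i$ of $A$ if they coincide or are adjacent. Isolation makes this a one-to-one map $l\mapsto i(l)$ on a set $T\subset S'$. An unmatched pair $(i,l)\in S\times S'$ either has $|\Sigma_{il}|<\tau$ or has a non-isolated member. Hence the sum of $|\Sigma_{il}|$ over unmatched pairs is $O(k\Delta^4)$.

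Call $B=A'1_T$ the *matched part*, and put $y=k^{-1/2}\sum_lB_lv_l$. The vector $\gamma'-y$ has inner product $O(\Delta^4)$ with each of $\gamma$, $\gamma^*$ and $y$.

Let $U=U_0+\mathrm{span}(y)$ if $\mathrm{dist}(y,U_0)>\Delta^2$, and $U=U_0$ otherwise. Then $|P_U(\gamma'-y)|=O(\Delta^2)$. Define
$$x=P_Uy,\qquad\tilde\gamma'=x+(I-P_U)\gamma'.$$
We have $|x-y|\le\Delta^2$, and $\tilde\gamma'-\gamma'$ lies in $U$ and has norm $O(\Delta^2)$. Both $U$ and $x$ depend on $A'$ only through $B$.

**Step 2: a bound on posterior probabilities.** Write $\chi_Y=\bigotimes_i\chi_{Y_i}$. The posterior of $(A',L')$ is
$$\mathcal Z^{-1}\,\pi(A')\,\frac{\phi_{\sigma^2}(e')}{\phi_1(L')}\,\chi_Y(dL'),$$
where $\mathcal Z$ is the density of $Y$ given $W$. Clearly $\mathcal Z$ is at least $\pi^*(A^*)$ times the density of $Y$ given $(W,A^*)$. On $\{|\gamma^*|\le h'\}$, the ratio of $f_{\gamma^*}(D)$ to the latter density has conditional mean at most one. By Markov's inequality we may add to $\mathcal G_0$, at a cost of $e^{-n\Delta}$ in probability, the requirement
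$$\mathcal Z\ge e^{-n\Delta}\pi^*(A^*)f_{\gamma^*}(D).$$

Put $\tilde e=L-W\tilde\gamma$ and $\tilde e'=L'-W\tilde\gamma'$. On $\mathcal G_0$ these are within $C\Delta\sqrt n$ of $e$ and $e'$. Apply (5.1) to both residuals, and note that a posterior probability is at most one. For any event $\mathcal E\subset\mathcal G_0$ we obtain

$$Q(\mathcal E\mid A)\le e^{Cn\Delta}\sum_B\tilde E\min(1,\mathcal M_B).\tag{5.3}$$

Here $\tilde E$ refers to $n$ independent observations from $P_{\tilde\gamma}$, and

$$\mathcal M_B=\frac{1}{\pi^*(A^*)f_{\gamma^*}(D)}\sum_{A'}\pi(A')\int1_{\mathcal E}\,\frac{\phi_{1-|\tilde\gamma'|^2}(\tilde e')}{\phi_1(L')}\,\chi_Y(dL').$$

The sum is over typical $A'$ with matched part $B$. Let $m_B$ be the total prior mass of these $A'$, divided by $\pi^*(A^*)$.

Since $\tilde\gamma,\gamma^*\in U$, under $\tilde E$ the matrix $W(I-P_U)$ is independent of $(WP_U,L,Y)$ and does not enter $f_{\gamma^*}(D)$. Integrating it out is a Gaussian convolution, which gives
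$$\tilde E(\mathcal M_B\mid WP_U,L,Y)\le m_B\,f_x(D)/f_{\gamma^*}(D).\tag{5.4}$$

**Step 3: prior masses.** Let $d$ be the Hamming distance between $B$ and $A^*$. Put $d_0=k\sqrt\Delta$, $\bar d=\max(d,d_0)$ and $\epsilon^*=\epsilon\nu(\mathcal B^*)$.

By (T1), $A'$ has at most $2\bar d$ entries in $\mathcal B^*$ outside $T$. For a fixed $T$, the prior law of this count $H$ is binomial, independently of $A'_T$, and
$$P(H\le2\bar d)\le\Delta^{-2\bar d}E\Delta^H\le\Delta^{-2\bar d}e^{2k\Delta}(1-\epsilon^*)^{p-|T|}.$$
Multiply by $\prod_{l\in T}\epsilon\nu_{B_l}$ and divide by $\pi^*(A^*)=(1-\epsilon^*)^{p-|S^*|}\prod_{i\in S^*}\epsilon\nu_{A_i}$. This gives
$$m_B\le\epsilon^{|T|-|S^*|}C^d\Delta^{-2\bar d}e^{2k\Delta}\le\epsilon^{|T|-|S^*|}p^{\eta\bar d}.\tag{5.5}$$

Both $B$ and $A^*$ are supported in the closed neighbourhood of $S$, which has at most $2kK/\tau$ elements. So the number of $B$ at distance $d\ge d_0$ is at most $\{CkK/(\tau d)\}^d\le p^{2\eta d}$. Also $\sum_{B:\,d<d_0}m_B\le p^{Cd_0}\le e^{C'n\sqrt\Delta}$.

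Finally, (5.2) for $A$ and for $A'$ gives
$$|x-\gamma^*|^2\le C\bar d/k.\tag{5.6}$$

**Step 4: matched parts with $d\ge d_0$.** Define
$$q_T=\frac1k\sum_{l\in T}A_{i(l)}^2,\qquad q_B=\frac1k\sum_{l\in T}B_l^2,\qquad\omega=\frac1k\sum_{l\in T}A_{i(l)}B_l\Sigma_{i(l),l}.$$
Then $\omega^2\le q_Tq_B$, $|x|^2=q_B+O(\Delta^4)$ and $\tilde\gamma\cdot x=\omega+O(\Delta^4)$. We claim that
$$E_{\tilde\gamma}\log f_x\le\psi(q_T)-c(q_T-2\omega+q_B)+C\Delta.\tag{5.7}$$

If $|x|\le\Delta$, then $|T|\le Ck\Delta^2$, and the claim follows from Lemma 2(i) with $x'=0$. Otherwise $z=\tilde\gamma\cdot x/|x|$ satisfies $z^2\le q_T+C\Delta^2$. Since $\psi'\ge J(0)/2$ and $\psi$ is locally Lipschitz,
$$\psi(z^2)\le\psi(q_T)-c(q_T-z^2)+C\Delta^2.$$
Now use Lemma 2(ii) and the identity $q_T-z^2+(z-|x|)^2=q_T-2\tilde\gamma\cdot x+|x|^2$. This proves (5.7).

The quantity $q_T-2\omega+q_B$ is a sum of non-negative terms. If $\mathcal B^*\ne\emptyset$, then (C3) shows that it is at least $cd_1/k$, where $d_1$ counts the $l\in T$ with $l\ne i(l)$ or $B_l\ne A_l$.

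Next consider the convex function
$$\Psi_p(u)=\frac{n}{k\log p}\,\psi\Big(\sum_au_aa^2\Big)-\beta\sum_au_a$$
on the box $0\le u_a\le\#\{i:A_i=a\}/k$. Its values at the vertices converge to the values of (2.2). The vertex $u^*$ corresponding to $\mathcal B^*$ therefore beats every other vertex by a fixed amount. Write $u$ as the mean of a random vertex. That vertex differs from $u^*$ with probability at least $\|u-u^*\|_1/2$, so Jensen's inequality gives
$$\Psi_p(u)\le\Psi_p(u^*)-c\|u-u^*\|_1.$$

Take $u_a=\#\{l\in T:A_{i(l)}=a\}/k$. Then $k\|u-u^*\|_1$ is the size $d_2$ of the symmetric difference of $i(T)$ and $S^*$. We have $d\le2d_1+d_2$, and $d=d_2$ if $\mathcal B^*=\emptyset$.

Put $\xi=\log f_x-\log f_{\gamma^*}$. Lemma 2(ii) gives $E_{\tilde\gamma}\log f_{\gamma^*}=\psi(|\gamma^*|^2)$, and $n\Delta=o(d\log p)$. Together the preceding bounds give
$$nE_{\tilde\gamma}\xi-\beta(|T|-|S^*|)\log p\le-c_2d\log p,$$
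with $c_2>0$ independent of $\eta$.

Use conditional Jensen, (5.4)–(5.6), the bound $\min(1,z)\le z^t$, and Lemma 2(i). For $0<t\le\min(1,t_0)$,
$$\tilde E\min(1,\mathcal M_B)\le m_B^t\,(E_{\tilde\gamma}e^{t\xi})^n\le p^{(\eta-c_2t+Ct^2)d},$$
where $C$ is independent of $\eta$. Choose $t$ with $Ct\le c_2/2$, and then $\eta<\min(c_2t/8,\beta_0/20)$. The last bound is at most $p^{-3\eta d}$. These $B$ thus contribute at most $e^{Cn\Delta}\sum_{d\ge d_0}p^{-\eta d}\le e^{-cn\sqrt\Delta}$ to (5.3).

**Step 5: matched parts with $d<d_0$.** Take
$$\mathcal E=\mathcal G_0\cap\{|e\cdot e'/n-\sigma^4J^*|>3\Delta^{1/10}\}.$$
Put $G=W\gamma^*$ and $b=1-|\gamma^*|^2$. By (5.6), $|x-\gamma^*|\le C\Delta^{1/4}$.

When $W(I-P_U)$ is integrated out of a term of $\mathcal M_B$, the vector $L'$ receives the weight $\phi_{1-|x|^2}(L'-Wx)/\phi_1(L')$. Given $L'$, Gaussian conditioning yields
$$\tilde e'=\kappa_1(L'-Wx)+\kappa_2\zeta',\qquad\kappa_1=\frac{1-|\tilde\gamma'|^2}{1-|x|^2}=\frac{\sigma^2}{b}+O(\Delta^{1/4}),$$
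where $0\le\kappa_2\le1$ and $\zeta'$ is an independent standard normal vector.

On $\mathcal E$, the quantities $|L'|$, $|\tilde e|$ and $\|WP_U\|$ are $O(\sqrt n)$. Hence $\mathcal E$ implies
$$\left|\frac{\sigma^2\,\tilde e\cdot(L'-G)}{bn}-\sigma^4J^*\right|>\Delta^{1/10}\quad\text{or}\quad\frac{|\tilde e\cdot\zeta'|}{n}>\Delta^{1/10}.\tag{5.8}$$

By (5.1), replacing $x$ by $\gamma^*$ in the weight costs a factor $\exp(Cn\Delta^{1/4})$. After division by $f_{\gamma^*}(D)$, the new weight is a probability law. Under it, $L_i'$ is a conditionally independent copy of $L_i$ given $(G_i,Y_i)$.

Now $\tilde E(\tilde e_i\mid G_i,L_i,Y_i)=(1-|\tilde\gamma|^2)(L_i-G_i)/b$. The variables $\tilde e_i(L_i'-G_i)$ are therefore independent and uniformly sub-exponential, with mean
$$(1-|\tilde\gamma|^2)\,b\,J(|\gamma^*|^2)=\sigma^2bJ^*+O(\Delta).$$
The variables $\tilde e_i\zeta_i'$ are independent, centred and uniformly sub-exponential. Bernstein's inequality bounds the probability of (5.8) by $4\exp(-cn\Delta^{1/5})$. By Step 3, these $B$ contribute at most $4\exp(Cn\Delta^{1/4}-cn\Delta^{1/5})$ to (5.3), which is negligible. All bounds are uniform in $N$ and in typical $A$. □

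### 5.2. Proof of Theorem 1

Fix $j$ and its window $N$. It suffices to obtain failure probability $O(p^{-M})$ uniformly in $j$, since we may then replace $M$ by $M+2$ and take a union bound.

**Step 1: the residual score.** Put $u=\{L-W(I-P_V)\gamma\}/\sigma^2$, which equals $e/\sigma^2$ under $Q$. Outside a $Q$-negligible event, $|u|^2/n$ is within $p^{-c}$ of $1/\sigma^2$, and each of $u\cdot u'/n$, $u\cdot s/n$ and $|s|^2/n$ is within $p^{-c}$ of $J^*$.

The first claim is a chi-squared bound and the second is Proposition 1. For the other two there are two cases.

- If $\lambda>\lambda_1$, then $u\cdot s=E_Q(u\cdot u'\mid D,u)$ and $|s|^2=E_Q(u\cdot u'\mid D)$. Since $u\cdot u'/n$ has a bounded second moment, the claims follow from the Cauchy–Schwarz and Markov inequalities.
- If $\lambda<\lambda_1$, change measure to $P_{\tilde\gamma}$ as in Step 2 above, at a cost of $e^{Cn\Delta}$. The variables $\tilde e_ig(Y_i)$ and $g(Y_i)^2$ are then sub-exponential, with means $(1-|\tilde\gamma|^2)J(0)$ and $J(0)$. Their averages deviate by $\Delta^{1/4}$ with probability at most $4e^{-cn\sqrt\Delta}$.

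Let $u_\perp=u-(u\cdot\hat s)\hat s$. Decrease $c_1$, independently of $N$, so that $c_1\le\beta_0/4$ and each of the following fails with $Q$-probability at most $\exp(-p^{c_1})$:

$$\left|\frac{u\cdot\hat s}{\sqrt k}-\mu\right|+\left|\frac{|u_\perp|^2}{k}+\mu^2-\frac{n}{\sigma^2k}\right|\le p^{-c_1},\tag{5.9}$$

$$|u_\perp\cdot u'_\perp|/k\le p^{-c_1}.\tag{5.10}$$

We shall choose a large even $R$. We then take any $\eta<\beta_0/20$ small enough that $|N|\le(K/\tau)^R\le p^{c_1/4}$.

**Step 2: the likelihood ratio.** Let $P$ denote the true law of $(A,W,L,Y)$. Then
$$\Lambda=\frac{dP}{dQ}=\exp\left(\frac{u\cdot W\theta}{\sqrt k}-\frac{|W\theta|^2}{2\sigma^2k}\right).$$
For bounded $\theta$,
$$E_Q(\Lambda^2\mid A)=\{1-2|\theta|^2/(\sigma^2k)\}^{-n/2}\le p^{C|\theta|^2}.$$
By Lemma 4, for every $M$ there is a constant $C_M$, independent of $R$ and $\eta$, such that every event $\mathcal E$ satisfies
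$$P(\mathcal E)\le p^{-M}+p^{C_M}Q(\mathcal E)^{1/2}.\tag{5.11}$$

Put $\zeta=P_VW^\top\hat s$, so that $Z_l=v_l\cdot\zeta$ for $l\in N$. Under $Q$, given $(A,u,D^\circ)$, the vector $\zeta$ is standard normal on $V$ and is independent of $(I-\hat s\hat s^\top)WP_V$. Define
$$\Lambda_1=\exp\left(\mu\zeta\cdot\theta-\tfrac12\mu^2|\theta|^2\right),\qquad\Lambda_2=\exp\left(\frac{u_\perp\cdot W\theta}{\sqrt k}-\frac{|u_\perp|^2|\theta|^2}{2k}\right).$$

Let $\mathcal D$ be the event that $|\zeta|\le p^{c_1/4}$ and that $\big||Wx|^2/n-1\big|\le n^{-1/4}$ for all unit $x\in V$. Its complement is $Q$-negligible. On $\mathcal D$, if (5.9) holds and $\theta$ is bounded, then
$$\Lambda=\Lambda_1\Lambda_2\{1+O(p^{-c_1/2})\}.\tag{5.12}$$

**Step 3: averaging removes $\Lambda_2$.** Let $\partial$ be the set of variables at distance exactly $R$ from $j$. Let $\mathcal G$ be the event that (5.9) holds, that $|\theta_{\rm out}|\le R$, and that $|v_i\cdot\theta_{\rm out}|\le C\sqrt\tau$ for all $i\in N\setminus\partial$.

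For such $i$, the sum $v_i\cdot\theta_{\rm out}=\sum_{l\notin N}\Sigma_{il}A_l$ involves only correlations below $\tau$ in absolute value. So (T2), Lemma 4 and (5.11) give
$$P(\mathcal G^c)+Q(\mathcal G^c)\le p^{-cR},$$
with $c$ independent of $R$ and $\eta$. The event $\mathcal G$ depends only on $(A_{N^c},u,D^\circ)$.

Let $\langle\cdot\rangle$ integrate $(A_{N^c},u)$ with respect to its $Q$-conditional law given $D^\circ$. Fix $A_N=\alpha$ with at most $R$ nonzero entries, so that $\theta$ is bounded on $\mathcal G$. Define the probability measure
$$\langle\cdot\rangle_\alpha=\langle\,\cdot\,1_{\mathcal G}\Lambda_1\rangle/\langle1_{\mathcal G}\Lambda_1\rangle.$$

Condition on $(D^\circ,\zeta)$, and suppose that:

- $\langle1_{\mathcal G}\rangle\ge1/2$ and $|\zeta|\le p^{c_1/4}$;
- two draws from $\langle\cdot\rangle$ violate (5.10) with probability at most $\exp(-p^{c_1}/2)$.

By Markov's inequality and (5.11), these conditions fail with $P$-probability $O(p^{-M})$ when $R$ is large. Under them, $\langle\cdot\rangle_\alpha$ has density at most $\exp(p^{c_1/3})$ relative to $\langle\cdot\rangle$. Two draws from it therefore violate (5.10) with probability at most $\exp(-p^{c_1}/4)$.

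Take $m$ draws from $\langle\cdot\rangle_\alpha$, with $m$ even, and put $C_{ab}=(u_\perp^a\cdot u_\perp^b)(\theta^a\cdot\theta^b)/k$. Integration over the remaining Gaussian matrix gives

$$E_Q\{(\langle\Lambda_2\rangle_\alpha-1)^m\mid D^\circ,\zeta\}=\Big\langle\sum_{I\subset[m]}(-1)^{m-|I|}\prod_{a<b\in I}e^{C_{ab}}\Big\rangle_\alpha=\Big\langle\sum_\Gamma\prod_{ab\in\Gamma}(e^{C_{ab}}-1)\Big\rangle_\alpha.$$

By inclusion–exclusion, $\Gamma$ runs over the graphs on $[m]$ with no isolated vertex. Each such graph has at least $m/2$ edges. We always have $|C_{ab}|\le C\log p$, and $C_{ab}=O(p^{-c_1})$ under (5.10). The moment is thus $O(p^{-c_1m/2})$.

There are only polynomially many $\alpha$. Take $m$ large, and use Markov's inequality and (5.11). With $P$-probability $1-O(p^{-M})$, we get $\langle\Lambda_2\rangle_\alpha=1+O(p^{-c_1/4})$ for all these $\alpha$.

Bayes' formula gives
$$\bar P(\alpha):=P(A_N=\alpha,\mathcal G\mid D)=\pi(\alpha)\langle1_{\mathcal G}\Lambda\rangle/E_Q(\Lambda\mid D).$$
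By (5.12) and the last paragraph, we may replace $\Lambda$ by $\Lambda_1$ in the numerator. Moreover,
$$\log\Lambda_1=\mu\alpha\cdot Z_N-\tfrac12\mu^2\alpha^\top\Sigma_{NN}\alpha+\mu\zeta\cdot\theta_{\rm out}-\tfrac12\mu^2|\theta_{\rm out}|^2-\mu^2\sum_{i\in N}\alpha_i\,v_i\cdot\theta_{\rm out}.$$
On $\mathcal G$, the terms of the last sum with $i\notin\partial$ contribute $O(\sqrt\tau\log p)$. Hence there is a data-dependent function $H$ of the boundary values alone such that
$$\bar P(\alpha)=\Pi(\alpha)H(\alpha_\partial)\{1+O(p^{-c})\}\qquad\text{whenever }\|\alpha\|_0\le R.\tag{5.13}$$

**Step 4: removing the boundary.** Let $\Omega=\{(\alpha,\alpha'):\|\alpha\|_0+\|\alpha'\|_0<R\}$. For a pair in $\Omega$, consider the subgraph induced by $j$ and the two supports. The component of $j$ has fewer than $R$ other vertices, so it does not meet $\partial$.

Exchange the values of $\alpha$ and $\alpha'$ on this component. This map is an involution of $\Omega$ that exchanges $\alpha_j$ and $\alpha_j'$. It preserves $\alpha_\partial$, $\pi(\alpha)\pi(\alpha')$ and $\alpha+\alpha'$. It changes $\alpha^\top\Sigma_{NN}\alpha+\alpha'^\top\Sigma_{NN}\alpha'$ by $O(R^2\tau)$, since correlations between different components are below $\tau$ in absolute value. By (5.13),

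$$\sum_{\Omega:\,\alpha_j=a}\bar P(\alpha)\Pi(\alpha')=\{1+O(p^{-c})\}\sum_{\Omega:\,\alpha_j'=a}\bar P(\alpha)\Pi(\alpha').$$

It follows that
$$P(A_j=a\mid D)=\{1+O(p^{-c})\}\Pi_j(a)+O(\mathrm{err}),\tag{5.14}$$
where
$$\mathrm{err}=P(\mathcal G^c\mid D)+P(\|A_N\|_0\ge R/2\mid D)+\Pi(\|\alpha\|_0\ge R/2).$$

The first two terms of err have $P$-means at most $p^{-cR}$ and $(\epsilon|N|)^{R/2}$. Under $Q$, each exponential in (2.4) has mean one, and the normalizing constant is at least $\pi(0)\ge1/2$. So the third term has $Q$-mean at most $2(\epsilon|N|)^{R/2}$. By Markov's inequality and (5.11), for large $R$ we have $\mathrm{err}\le p^{-c_3R}$ with $P$-probability $1-O(p^{-M})$. Here $c_3>0$ is independent of $R$.

For a lower bound on $\Pi_j(a)$, keep only the configuration equal to $a$ at $j$ and zero elsewhere. Its prior mass is at least $c\epsilon$. Under $Q$, $Z_j$ is standard normal and the normalizing constant has mean one. By (5.11), $\Pi_j(a)\ge p^{-C_M'}$ with $P$-probability $1-O(p^{-M})$, where $C_M'$ is independent of $R$. Choose $R$ so that also $c_3R>C_M'+1$. Then (5.14) proves the theorem. □

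### 5.3. Proof of Theorem 2

Write $x\simeq y$ for $x=\{1+O(p^{-c})\}y+O(p^{-M})$. We need two facts.

First, the conclusion of Theorem 1 also holds in the Gaussian experiment. Observing $Z$ is equivalent to observing $\bar\zeta\sim N(\mu\Sigma^{1/2}A,I)$. Let $Q$ remove the component of the mean in $V$, and put $D^\circ=(I-P_V)\bar\zeta$ and $\zeta=P_V\bar\zeta$. Then $dP/dQ=\Lambda_1$ exactly. The proof in Section 5.2 applies with $u$ and $\Lambda_2$ omitted.

Second, the laws of $(A,Z_N)$ in the two experiments agree up to $\simeq$. To see this, define a probability measure in the regression model by $dP^\dagger=\Lambda_1\Lambda_2\,dQ$. Given $(A,u,D^\circ)$, the two factors are independent Gaussian likelihood ratios, and the first shifts $\zeta$ by $\mu\theta$. Since $v_l\cdot\theta=(\Sigma A)_l$ for $l\in N$, the $P^\dagger$-law of $(A,Z_N)$ is exactly its law in the Gaussian experiment.

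The variables $(A,u,D^\circ)$ have the same law under $P^\dagger$ and $Q$. When (5.9) holds and $|\theta|\le R$, the conditional second moment of $\Lambda_1\Lambda_2$ is at most a power of $p$. Together with (5.11), this shows that the event $\mathcal D\cap\{(5.9)\text{ holds}\}\cap\{|\theta|\le R\}$ has probability $1-O(p^{-M})$ under both $P$ and $P^\dagger$, for large $R$. The second fact now follows from (5.12).

Given a rule in either experiment, put $\varphi_j(Z_N)=P(\delta_j=1\mid Z_N)$. Applying the posterior approximation twice gives
$$P(\delta_j=1,A_j=a)\simeq E\{\delta_j\Pi_j(a)\}=E\{\varphi_j(Z_N)\Pi_j(a)\}\simeq E\{\varphi_j(Z_N)1(A_j=a)\}.$$
In the other experiment, select $j$ with probability $\varphi_j(Z_N)$. The second fact proves the assertion for $d=1$. The same calculation with $1-\delta_j$ and $1-\varphi_j$ proves it for $d=0$. □

### 5.4. Proof of Theorem 3

**Proof of Part (i).** By Theorem 2 we may work in the Gaussian experiment, because both bounds below have room in the exponent. Write $r=r(q^*)$. Markov's inequality gives
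$$P\Big(\Big|\sum_{l\ne j}\Sigma_{jl}A_l\Big|>\frac1{\log p}\Big)\le C\epsilon K\log p=p^{-\beta+o(1)}.\tag{5.15}$$
If $\kappa<\kappa'<\min(r,\beta)$, select $j$ when $|Z_j|>\sqrt{2\kappa'\log p}$. By (5.15), this rule has $\mathrm{MDR}\to0$ and $\mathrm{EFP}\le p^{1-\kappa'+o(1)}$.

For the converse, take $a\in\mathcal A$ with $|a|=a_{\min}$ and reveal $A_{-j}$. Under $A_j=a$, the log likelihood ratio against $A_j=0$ is $N(\mu^2a^2/2,\mu^2a^2)$, which is $\{r+o_P(1)\}\log p$. For every fixed $r'>r$, uniformly in $j$,
$$P(\delta_j=1\mid A_j=0)\ge p^{-r'}\{P(\delta_j=1\mid A_j=a)-o(1)\}.$$
Summing over $j$ shows that
$$\mathrm{MDR}\to0\quad\text{implies}\quad\mathrm{EFP}\ge p^{1-r-o(1)}.\tag{5.16}$$

**Proof of Part (ii).** Let $\hat s=g(Y)/|g(Y)|$, $b=\sigma^2+|\gamma|^2$ and $\ell=L\cdot\hat s$. Gaussian conditioning gives
$$W^\top\hat s\mid A,L,Y\ \sim\ N\big(\ell\gamma/b,\ I-\gamma\gamma^\top/b\big).\tag{5.17}$$

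We have $b\to1$ in probability. The chi-squared divergence of $N(0,b)$ from $N(0,1)$ then tends to zero, so Cauchy–Schwarz and Chebyshev's inequality give $\ell=\sqrt{nJ(0)}\{1+o_P(1)\}$. Also $|\ell|/b\le|L|/b\le C\sqrt n$ outside a negligible event.

By (5.17), $Z_j^{\rm m}$ is conditionally normal with mean $\ell(\Sigma A)_j/(b\sqrt k)$ and variance at most one. With (5.15), the thresholding argument above proves attainability when $r(0)>\kappa$.

For the converse, reveal $(A_{-j},L,Y,W^\top\hat s)$, and compare $A_j=a$ with $A_j=0$. The following estimates hold uniformly in $j$.

- The vector $\gamma$ changes by $av_j/\sqrt k$, and $v_j\cdot\gamma=O_P(k^{-1/2})$. So $b$ changes by $O_P(1/k)$. Since $n/k^2\to0$, the log likelihood ratio of $(L,Y)$ is $o_P(1)$.
- The two covariance matrices in (5.17) have eigenvalues at least $\sigma^2-o_P(1)$. Their difference has rank at most two and norm $O_P(k^{-1/2})$.
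- The two means differ by $\ell av_j/(b\sqrt k)+O_P(\sqrt n/k)$. This vector has squared Mahalanobis length $\{1+o_P(1)\}nJ(0)a^2/k$.

The total log likelihood ratio is therefore $\{r(0)+o_P(1)\}\log p$ under $A_j=a$. Hence (5.16) holds for these rules with $r(0)$ in place of $r$. □

### 5.5. Proof of Theorem 4

We again work in the Gaussian experiment. The two requirements together force $\mathrm{EFP}=o(k)$. If $r(q^*)<\beta$, this contradicts (5.16).

Suppose $\beta<\kappa'<r(q^*)$. Then $\lambda>\lambda_1$, because $r(0)<\beta$ for $\lambda<\lambda_2$. So the bound $\rho<1$ in (C3) applies. Take a small $\eta$, and select $j$ when $|Z_j|>\sqrt{2\kappa'\log p}$ and $|Z_j|>|Z_l|$ for every neighbour $l$ of $j$.

The probability of two or more signals within distance 2 of $j$ is at most $(\epsilon K^2/\tau^2)^2=o(\epsilon)$. Exclude this event and the failure of (T2). If the closed neighbourhood of $j$ contains no signal, then $j$ is selected with probability $p^{-\kappa'+o(1)}=o(\epsilon)$.

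Otherwise it contains exactly one signal $i$, and $E(Z_l\mid A)=\mu\Sigma_{il}A_i+o(1)$ for each of its members $l$. For $l\ne i$ we then have $P(|Z_l|\ge|Z_i|\mid A)\le p^{-c'}$, where $c'>0$ depends only on $\rho$ and $r(q^*)$.

Take $\eta<c'/2$. False selections of $j$ in this case have probability at most $\epsilon(K/\tau)p^{-c'}=o(\epsilon)$. If $i=j$, then $j$ is selected with probability at least $1-(K/\tau)p^{-c'}-o(1)$. Thus $\mathrm{EFP}=o(k)$ and $\mathrm{MDR}\to0$. □

## 6. Proof of Other Results

### 6.1. Proof of Lemma 1

Given $L$, the variable $G$ is a Gaussian observation of $L$ with signal-to-noise ratio $t=q/(1-q)$, and is independent of $Y$. Hence $\psi(q)=\frac12\log(1+t)-I(G;L\mid Y)$. Put
$$m=E\,\mathrm{Var}(L\mid G,Y)=(1-q)-(1-q)^2J(q).$$
We apply two Gaussian channel identities conditionally on $Y$:
$$\frac{d}{dt}I(G;L\mid Y)=\frac m2,\qquad\frac{dm}{dt}=-E\{\mathrm{Var}(L\mid G,Y)^2\}.$$
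They are due to Guo et al. (2005) and Guo et al. (2011), respectively. The first gives $\psi'=J/2$. The second derivative lies in $[-EL^4,0]$, so $J$ is locally Lipschitz.

Realize $G=G_q$ and $L=G_1$ on a Brownian path. The Brownian bridge formula shows that
$$M_q=E\{(L-G_q)/(1-q)\mid(G_s)_{s\le q},Y\}$$
is a martingale, with $EM_q^2=J(q)$. So $J$ is non-decreasing. If $J(q)=J(0)$ for some $q>0$, then $M_q=g(Y)$. This is impossible, since $E(M_qG_q)=0$ whereas $E\{g(Y)G_q\}=qJ(0)>0$.

Convexity of $\psi$ gives $\Psi(\mathcal B\cup\mathcal B')+\Psi(\mathcal B\cap\mathcal B')\ge\Psi(\mathcal B)+\Psi(\mathcal B')$. Two distinct maximizers thus yield two maximizers with different $\nu$-masses. Each such pair of sets can tie at no more than one value of $\lambda$. □

### 6.2. Proof of Lemma 2

(i) Put $x_u=x'+u(x-x')$. For almost every $y$, the law $\chi_y$ has all exponential moments, so we may differentiate under the integral:
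$$\partial_u\log f_{x_u}=E_{x_u}\{\partial_u\log\phi_{1-|x_u|^2}(L-w\cdot x_u)\mid w,Y\}.$$
The inner derivative is a quadratic polynomial in Gaussian variables. Under $P_{x_u}$ its sub-exponential norm is at most $C|x-x'|$. Jensen's inequality gives the same bound for its conditional expectation.

The laws of $(w,L)$ under $P_\gamma$ and $P_{x_u}$ are centred Gaussian. They differ in at most three dimensions and have covariance eigenvalues in $[1-h',1+h']$. Their likelihood ratio therefore has a uniformly bounded moment of some order greater than one. Hölder's inequality transfers the sub-exponential bound to $P_\gamma$. Integrating over $u$ bounds the sub-exponential norm of $\xi$ by $C|x-x'|$, which implies both assertions.

(ii) Let $\bar x=zx/|x|$. The pair $(w\cdot x,Y)$ has the same law under $P_\gamma$ and $P_{\bar x}$. Hence
$$E_\gamma\log f_x=\psi(z^2)-\mathrm{KL}(f_{\bar x}\,\|\,f_x).$$
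The statistic $\mathrm{sign}\{g(Y)\}\,w\cdot x/|x|$ has second moment at most one under both $P_{\bar x}$ and $P_x$. Its means are $zE|g(Y)|$ and $|x|E|g(Y)|$. By Cauchy–Schwarz,
$$\big|z-|x|\big|\,E|g(Y)|\le2\big\|\sqrt{f_{\bar x}}-\sqrt{f_x}\big\|_{L^2(P_0)}\le2\,\mathrm{KL}(f_{\bar x}\,\|\,f_x)^{1/2}.$$
Condition (C1) completes the proof. □

### 6.3. Proof of Lemma 3

Bernstein's inequality gives (T1). The sum in (T2) has independent terms in $[0,\tau]$ and mean at most $\epsilon K\le\tau$. It exceeds $\sqrt\tau$ with probability at most $\exp(2-\tau^{-1/2})$, and we take a union bound over $l$.

For (T3), a given variable is a non-isolated signal with probability at most $\epsilon^2(K/\tau)^2$. Colour the variables greedily with at most $(K/\tau)^4$ colours, so that variables of the same colour are more than distance 4 apart. Within a colour class the events in question are independent. Outside a negligible event, the count in each class is at most twice its mean plus $p^\eta$. The total is then at most $2k\epsilon(K/\tau)^2+p^\eta(K/\tau)^4\le k\tau$. □

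### 6.4. Proof of Lemma 4

We use Bennett's inequality in Hilbert space (Pinelis, 1994). Suppose independent centred vectors have norms at most $a$, and their second moments sum to at most $b^2$. Then their sum has norm at least $x$ with probability at most $2\{eb^2/(ax)\}^{x/a}$.

The vectors $(A_l-EA_l)P_Vv_l$ are uniformly bounded. Their second moments sum to at most
$$\epsilon\,\mathrm{tr}(P_V\Sigma)\le\epsilon|N|K\le p^{-\beta/2}.$$
This gives the stated tail for the centred sums. If $\nu$ has mean zero, the sums are already centred. Otherwise use
$$|P_Vz|^2\le\lambda_{\min}(\Sigma)^{-1}\sum_{i\in N}(v_i\cdot z)^2.$$
With (C2), this bounds the norms of $E\theta$ and $E\theta_{\rm out}$ by $\epsilon K|N|^{1/2}p^{o(1)}\le1$. □
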